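# From Measuring Value to Unhackable Objectives: A Sharp Hellinger Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent variable model can turn engagement signals into a measure of the value that a user gets from an item. Once that measure is optimized, however, items can raise their score by gaming a few signals. We ask for an *unhackable* objective: one that ranks items by their true value even when each item rewrites an unknown set of $k$ signals. For conditionally independent signals, we prove that there is a sharp capacity $K$. Below $K$, an unhackable objective exists with essentially the smallest possible range. Above $K$, every unhackable objective has exponentially large range. When likelihood ratios are moderate, $K$ equals the sum of the signals' squared Hellinger distances. We also determine the optimal range for every $k$ up to a factor $C^{2k+1}$, and extend the threshold bounds to Bayesian networks. The main tool is an $\ell_1$ concentration inequality for low-degree reweightings of product distributions.

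## 1 Introduction

Recommender systems observe engagement, but their designers care about value. Milli, Belli, and Hardt [1] model value as a binary latent variable $V$ in a Bayesian network of user behaviors $\mathbf B$. They calibrate the network using an anchor variable and propose $\mathbb P(V=1\mid\mathbf B)$ as the objective to optimize.

Does optimizing this objective deliver value? It need not. Clickbait changes how clicks depend on value, and provocation does the same for replies. The fitted Twitter model in [1] has $\mathbb P(V=1\mid\mathtt{Quote}=1)=1.0$. Taken at face value, it gives the top score to a worthless item that reliably provokes quote tweets.

The designer usually does not know which signals an item games. Can a single objective still measure the value of every item? How many gamed signals can it withstand, and at what cost?

### 1.1 Our contributions

We normalize an unhackable objective so that its expectation equals value. The smallest range of such an objective is the *price* $\rho_k\ge1$ of withstanding $k$ gamed signals. We prove three main results.

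1. **A capacity theorem.** For conditionally independent signals, $\rho_k$ passes from nearly $1$ to arbitrarily large within a window of width $O(\sqrt K)$ around an explicit number $K$ (Theorem 1). If $H$ is the sum of the squared Hellinger distances, then $H/2\le K\le H$. Moreover, $K=H$ whenever all likelihood ratios lie in $[1/5,5]$. The bounds are non-asymptotic, and the signals may have different laws and alphabets.

2. **The price at every $k$.** In the same setting, an unhackable objective exists if and only if at least $2k+1$ signals are informative. A debiased majority over groups of signals has optimal range up to a factor $C^{2k+1}$, with $C$ absolute (Theorem 2).

3. **Dependent behaviors.** The threshold stays sharp when dependence runs through a few hub behaviors. Bounded-degree networks with uniformly informative behaviors withstand the gaming of a constant fraction of them (Theorem 3 and Corollary 2).

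### 1.2 An example

Take $1000$ binary signals, each firing with probability $0.8$ if the user values the item and $0.2$ otherwise. Unhackable objectives exist for all $k\le499$, but the capacity is $K=200$. Theorem 1 gives $\rho_{150}\le1.07$ and $\rho_{400}\ge10^8$.

## 2 Related work

Milli, Pierson, and Garg [2] study linear engagement weights when producers game signals at a known quadratic cost. They observe that latent value models typically omit strategic behavior. We allow arbitrary objectives and arbitrary changes to an unknown set of signals. The term *unhackable* comes from Skalse et al. [3], who show that on rich policy sets a nontrivial unhackable proxy must be equivalent to the true reward. Our Lemma 1 is the analogous observation here.

Estimating equations that survive an unknown subset of invalid instruments or proxies appear in [4, 5]. The majority construction in Theorem 2 follows their idea of multiplying residuals, and Proposition 1 is a form of higher-order orthogonality [6]. Our contribution is the optimal cost of such invariance and its threshold, which to our knowledge were not known. Robust testing [7] seeks small error under contamination, which is a weaker requirement than zero bias. The transformed likelihood ratio in Corollary 1 is the one used in $\rho$-estimation [8].

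Lemma 2 is a product-space relative of the restricted range inequalities of Mhaskar and Saff [9]. Polyanskiy and Samorodnitsky [10] prove a sharp uncertainty principle for low-degree functions on the hypercube in $\ell_2$, whereas our problem requires $\ell_1$. Complex-analytic proofs of polynomial inequalities on the cube appear in [11]. The rational functions in our proof are modeled on the complex geodesics of the $\ell_1$ ball [12].

## 3 Unhackable objectives for the latent variable model

We consider a Bayesian network with a binary latent root $V$ and behaviors $B_1,\dots,B_n$ taking values in finite sets $\mathcal X_j$. Behavior $j$ has a calibrated *mechanism* $p_j^v(x_j\mid x_{\mathrm{Pa}(j)})$, where $v$ is the value of $V$ and $\mathrm{Pa}(j)$ is its set of observed parents. The designer knows these mechanisms.

An *item* has a value $\pi=\mathbb P(V=1)\in[0,1]$ and its own mechanisms on the same graph. It is *$k$-gamed* if these differ from the calibrated mechanisms for at most $k$ behaviors. An *objective* is a function $f$ on $\mathcal X=\prod_j\mathcal X_j$, and an item's *score* is $\mathbb E f(\mathbf B)$. We call $f$ *$k$-unhackable* if, among $k$-gamed items, strictly higher value always gives a strictly higher score.

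*Notation.* For a vector $w$ on a finite set, $\|w\|$ is its $\ell_1$ norm, $\sum_xw(x)$ is its *mass*, and $\langle f,w\rangle=\sum_xf(x)w(x)$. For distributions, $\mathrm{TV}(P,Q)=\|P-Q\|/2$ and $\beta(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. The squared Hellinger distance is $1-\beta$. We write $W_k^v$ for the linear span of the laws of $\mathbf B$ given $V=v$, over all $k$-gamed items.

**Lemma 1.** *An objective is $k$-unhackable if and only if, after an increasing affine rescaling,*
$$\langle f,w\rangle=v\,\langle 1,w\rangle\qquad\text{for all }v\in\{0,1\},\ w\in W_k^v.\tag{1}$$

*Proof.* Under (1), score equals value. Conversely, rescale an unhackable $f$ so that ungamed items of value $0$ and $1$ score $0$ and $1$. An ungamed item of value $\pi$ then scores $\pi$.

Take a $k$-gamed item with conditional laws $Q^0,Q^1$ and value $\pi\in(0,1)$. Comparing it with ungamed items of slightly lower and slightly higher value gives $(1-\pi)\langle f,Q^0\rangle+\pi\langle f,Q^1\rangle=\pi$. Varying $\pi$ gives $\langle f,Q^v\rangle=v$. ∎

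The **price** $\rho_k$ is the minimum of $\max f-\min f$ subject to (1), or $\infty$ if (1) has no solution. The range controls sensitivity to fake data. If an $\varepsilon$ fraction of impressions is fabricated, the largest possible change in score is between $\varepsilon/2$ and $\varepsilon$ times the range.

Our lower bounds use the following consequence of (1). If $w^0\in W_k^0$ and $w^1\in W_k^1$ have the same mass $\sigma\neq0$, then
$$\rho_k\ge\frac{2|\sigma|}{\|w^1-w^0\|}.\tag{2}$$
Indeed, $\langle f,w^1-w^0\rangle=\sigma$, and this remains true when we subtract from $f$ the midpoint of its range.

For the rest of this section we make one assumption, which Section 4 relaxes.

**Assumption 1 (Conditional independence).** The only parent of each behavior is $V$. We write $P_j^v$ for the calibrated law of $B_j$ given $V=v$.

Since alphabets are arbitrary, one signal may be a whole block of dependent behaviors. Under Assumption 1, $W_k^v$ is spanned by the tensor products of real vectors whose $j$th factor is $P_j^v$ for all but at most $k$ indices $j$.

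### 3.1 A concentration inequality

For a distribution $P$, let $\mathcal C(P)$ be the set of functions $c$ with values in $(-1,1]$ and $\mathbb E_Pc=0$. Define
$$\gamma(c)=\frac{2c}{1+c},\qquad J(k,K)=\frac12\Big(K-k+k\ln\frac kK\Big).$$
The function $J$ is positive for $k\ne K$, and is approximately $(k-K)^2/4K$ near $k=K$.

The next lemma locates the mass of every vector in $W_k^v$, including signed ones. Its bound is exactly the Chernoff bound for a chi-squared variable with $k$ degrees of freedom.

**Lemma 2.** *Let $c_j\in\mathcal C(P_j^v)$ and $\Gamma(x)=\sum_j\gamma(c_j(x_j))$. For all $w\in W_k^v$ and $0<r<1$,*
$$\sum_x|w(x)|\,e^{(1-r^2)\Gamma(x)/2}\le r^{-k}\|w\|.$$
*Consequently, for every $K'>k$,*
$$\sum_{x:\,\Gamma(x)\ge K'}|w(x)|\le e^{-J(k,K')}\|w\|.$$

*Proof.* We construct an analytic family of $\ell_1$ contractions for each coordinate. Fix a coordinate and drop the indices $j,v$. Put $a_x=rc(x)$ and
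$$b_x(\zeta)=\frac{\zeta+a_x}{1+a_x\zeta}.$$
Let $a^+$ and $a^-$ be the positive and negative parts of $a$, so $\mathbb E_Pa^+=\mathbb E_Pa^-$. Let $\nu=Pa^+/\mathbb E_Pa^+$, or $\nu=P$ if the denominator vanishes. In either case $\nu$ is a distribution supported on $\{a\ge0\}$. Define a matrix $A(\zeta)$ by its columns:
$$A(\zeta)e_x=\begin{cases}b_x(\zeta)\,e_x,&a_x\ge0,\\[4pt]
\dfrac{\zeta(1+a_x)^2\,e_x+a_x(1-\zeta)^2\,\nu}{(1+a_x\zeta)^2},&a_x<0.\end{cases}$$
Since $|a_x|<1$, it is holomorphic on a neighborhood of the closed unit disc. It has three properties.

(i) *For $|\zeta|=1$, every column has norm $1$.* For $a_x\ge0$ this holds because $|b_x(\zeta)|=1$. For $a_x<0$ it follows from
$$(1+a_x)^2-a_x|1-\zeta|^2=|1+a_x\zeta|^2.$$

(ii) *$A(0)P=0$.* Indeed, $A(0)P=Pa^+-(\mathbb E_Pa^-)\nu=0$.

(iii) *There is a column-stochastic matrix $L$ with $LA(r)=\operatorname{diag}(b_x(r))$.* Set $Le_x=e_x$ for $a_x\ge0$, so that $L\nu=\nu$. For $a_x<0$, write $A(r)e_x=\alpha_xe_x-\delta_x\nu$ with $\alpha_x,\delta_x>0$. The identity
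$$r(1+a_x)^2+a_x(1-r)^2=(r+a_x)(1+a_xr)$$
gives $\alpha_x-\delta_x=b_x(r)$, which is positive because $a_x>-r$. Thus $Le_x=(b_x(r)e_x+\delta_x\nu)/\alpha_x$ is a distribution, and $LA(r)e_x=b_x(r)e_x$.

Now let $F(\zeta)=\big(\bigotimes_jA_j(\zeta)\big)w$. By (i), $\|F(\zeta)\|\le\|w\|$ on the unit circle. By (ii) and the description of $W_k^v$, the function $\zeta^{k-n}F(\zeta)$ is holomorphic at $0$. The maximum principle gives $\|F(r)\|\le r^{n-k}\|w\|$.

Apply the contraction $\bigotimes_jL_j$ to $F(r)$. Since $b_x(r)=r(1+c(x))/(1+r^2c(x))$, property (iii) yields
$$\sum_x|w(x)|\prod_j\frac{1+c_j(x_j)}{1+r^2c_j(x_j)}\le r^{-k}\|w\|.$$
The inequality $\ln y\ge1-1/y$ gives $\ln\frac{1+c}{1+r^2c}\ge(1-r^2)\gamma(c)/2$, which proves the first claim. The second is Markov's inequality with $r^2=k/K'$, or with $r\to0$ if $k=0$. ∎

### 3.2 The capacity

Define a divergence and the **capacity** by
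$$I(M\|P)=\sup_{c\in\mathcal C(P)}\mathbb E_M\gamma(c),\qquad
K=\min_{M_1,\dots,M_n}\ \max_{v\in\{0,1\}}\ \sum_jI(M_j\|P_j^v),$$
where $M_j$ ranges over distributions on $\mathcal X_j$. As a function of $M$, the divergence is convex and lower semicontinuous, with values in $[0,1]$. The minimum is therefore attained. Mixing with a small multiple of the uniform law shows that it is also approached by strictly positive $M_j$.

Let $\beta_j=\beta(P_j^0,P_j^1)$ and $H=\sum_j(1-\beta_j)$, and assume $H>0$. Let $\Lambda_j=P_j^1/P_j^0$, with $0/0=1$.

**Theorem 1.** *Under Assumption 1, write $J=J(k,K)$.*

*(a) If $k<K$ and $e^{-J}<1/2$, then $\rho_k\le1/(1-2e^{-J})$.*

*(b) If $k>K$, then $\rho_k\ge\frac12e^{J/2}$. In fact, there are probability distributions $Q^v\in W_k^v$ with $\mathrm{TV}(Q^0,Q^1)\le2e^{-J/2}$.*

*(c) We have $H/2\le K\le H$. Moreover, $K=H$ if*
$$(1+2\beta_j)^{-2}\le\Lambda_j(x)\le(1+2\beta_j)^2\quad\text{for all }j,x.\tag{3}$$
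*Condition (3) holds whenever all likelihood ratios lie in $[1/5,5]$.*

*Proof of (a).* We use Sion's minimax theorem [13] in the following form. On a product of convex sets, the first of them compact, $\min\sup=\sup\min$ for any function that is convex and lower semicontinuous in the first argument and concave and upper semicontinuous in the second.

A first application gives $\lambda\in[0,1]$ with
$$K=\sum_j\min_{M_j}\big[(1-\lambda)I(M_j\|P_j^0)+\lambda I(M_j\|P_j^1)\big].$$
Since $\gamma$ is concave, a second application shows that the $j$th term equals
$$\sup_{c^0\in\mathcal C(P_j^0),\ c^1\in\mathcal C(P_j^1)}\ \min_{x\in\mathcal X_j}\big[(1-\lambda)\gamma(c^0(x))+\lambda\gamma(c^1(x))\big].$$

Fix $K'\in(k,K)$ with $\eta=e^{-J(k,K')}<1/2$. We can choose $c_j^v\in\mathcal C(P_j^v)$ so that the sums $\Gamma^v=\sum_j\gamma(c_j^v)$ satisfy $(1-\lambda)\Gamma^0+\lambda\Gamma^1\ge K'$ everywhere. Let $\mathcal E=\{\Gamma^0\ge\Gamma^1\}$. Then $\Gamma^0\ge K'$ on $\mathcal E$, and $\Gamma^1\ge K'$ off $\mathcal E$. By Lemma 2, all $w^v\in W_k^v$ satisfy
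$$\sum_{x\in\mathcal E}|w^0(x)|\le\eta\|w^0\|,\qquad\sum_{x\notin\mathcal E}|w^1(x)|\le\eta\|w^1\|.$$
The triangle inequality, applied separately on and off $\mathcal E$, gives
$$\|w^0+w^1\|\ge(1-2\eta)(\|w^0\|+\|w^1\|).$$
In particular, the sum $W_k^0+W_k^1$ is direct. On this sum, the linear functional
$$w^0+w^1\longmapsto\sum_{x\notin\mathcal E}w^1(x)-\sum_{x\in\mathcal E}w^0(x)$$
has norm at most $\eta/(1-2\eta)$. By the Hahn–Banach theorem, it is represented by a function $g$ with $\max|g|\le\eta/(1-2\eta)$.

The objective $f=\mathbf 1_{\mathcal E}+g$ satisfies $\langle f,w^0+w^1\rangle=\langle1,w^1\rangle$, which is (1). Its range is at most $1/(1-2\eta)$. Let $K'\uparrow K$.

*Proof of (b).* We begin with one coordinate. Given $P$ and a strictly positive $M$, set
$$1+c=\min\{2,\sqrt{M/(\kappa P)}\},$$
with $c=1$ where $P=0$. As $\kappa$ increases from $0$ to $\infty$, the mean $\mathbb E_P(1+c)$ decreases continuously from $2$ to $0$. Choose $\kappa$ so that it equals $1$. Then $c\in\mathcal C(P)$ and
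$$M=\kappa P(1+c)^2+R,\tag{4}$$
where $R\ge0$ is supported on $\{c=1\}$.

Taking masses in (4) shows that $\kappa$, $\|R\|$ and $\kappa\mathbb E_Pc^2$ sum to $1$. Let $\xi$ take the values $0,1,2$ with these respective probabilities. Since $\gamma(1)=1$,
$$I(M\|P)\ge\mathbb E_M\gamma(c)=\kappa\,\mathbb E_P[2c(1+c)]+\|R\|=\mathbb E\xi.\tag{5}$$

Now fix $K'\in(K,k)$ and strictly positive $M_j$ with $\sum_jI(M_j\|P_j^v)\le K'$ for both $v$. We will approximate $M=\bigotimes_jM_j$ from within each $W_k^v$.

Fix $v$ and apply (4) in every coordinate, taking the $\xi_j$ independent. The vectors $u_j=\sqrt{\kappa_jP_j^v}$ and $u_j'=c_ju_j$ are orthogonal, and $M_j=(u_j+u_j')^2+R_j$. For disjoint $S,T\subseteq[n]$, put
$$R_S=\bigotimes_{j\in S}R_j,\qquad g_{S,T}=\bigotimes_{j\in T}u_j'\otimes\bigotimes_{j\notin S\cup T}u_j.$$
For fixed $S$, the vectors $g_{S,T}$ are orthogonal. Moreover, $\|R_S\|\,\|g_{S,T}\|_2^2$ is the probability that $\xi_j$ equals $1$ on $S$, $2$ on $T$, and $0$ elsewhere.

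Let $g_S=\sum_Tg_{S,T}$, and let $\hat g_S$ be the same sum restricted to $|S|+2|T|\le k$. Then $M=\sum_SR_S\otimes g_S^2$. Define
$$w=\sum_SR_S\otimes\hat g_S^{\,2}\ \ge0.$$
Each term $R_S\otimes(g_{S,T}\,g_{S,T'})$ of $w$ has the factor $\kappa_jP_j^v$ outside $S\cup T\cup T'$, a set of size at most $k$. Hence $w\in W_k^v$.

By orthogonality, the mass of $w$ is $1-p$, where $p=\mathbb P(\sum_j\xi_j>k)$. Take $t=\sqrt{k/K'}$. The inequality $t^{\xi}\le1+\xi(t^2-1)/2$ and (5) give
$$p\le t^{-k}e^{K'(t^2-1)/2}=e^{-J(k,K')}<1.$$

By Cauchy–Schwarz, $\sqrt{Mw}\ge\sum_SR_S\otimes(g_S\hat g_S)$ pointwise, and the right side has mass $1-p$. So the distribution $Q^v=w/(1-p)$ has $\beta(M,Q^v)\ge\sqrt{1-p}$. The standard bound $\mathrm{TV}\le\sqrt{1-\beta^2}$ gives $\mathrm{TV}(M,Q^v)\le\sqrt p$.

Therefore $\mathrm{TV}(Q^0,Q^1)\le2e^{-J(k,K')/2}$. Let $K'\downarrow K$, pass to a convergent subsequence of the pairs $(Q^0,Q^1)$, and apply (2).

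*Proof of (c).* For $c\in\mathcal C(P)$, Cauchy–Schwarz gives $\mathbb E_M[1/(1+c)]\ge\beta(M,P)^2$. Since $\gamma(c)=2-2/(1+c)$, we get $I(M\|P)\le2-2\beta(M,P)^2$. The Hellinger midpoint
$$M_j=\frac{\big(\sqrt{P_j^0}+\sqrt{P_j^1}\big)^2}{2+2\beta_j}\tag{6}$$
has $\beta(M_j,P_j^v)^2=(1+\beta_j)/2$ for both $v$. Hence $K\le H$.

For strictly positive $M$, equation (4) gives $\beta(M,P)\ge\sqrt\kappa$. By (5), $I(M\|P)\ge1-\kappa\ge1-\beta(M,P)^2$. The Gram matrix of $\sqrt{P_j^0}$ and $\sqrt{P_j^1}$ has largest eigenvalue $1+\beta_j$, so
$$\beta(M,P_j^0)^2+\beta(M,P_j^1)^2\le1+\beta_j.$$
Thus $I(M\|P_j^0)+I(M\|P_j^1)\ge1-\beta_j$, and $K\ge H/2$.

Under (3), define
$$1+c_j^0=\frac{1+\Lambda_j^{1/2}}{1+\beta_j},\qquad1+c_j^1=\frac{1+\Lambda_j^{-1/2}}{1+\beta_j}.$$
Then $c_j^v\in\mathcal C(P_j^v)$, and direct calculation gives
$$\gamma(c_j^v)=1-\beta_j+(-1)^v(1+\beta_j)\tanh\big(\tfrac14\ln\Lambda_j\big).\tag{7}$$
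So $I(M\|P_j^0)+I(M\|P_j^1)\ge2(1-\beta_j)$ for every $M$, and $K\ge H$.

Finally, ratios in $[1/5,5]$ give $\sqrt{P_j^0P_j^1}\ge\frac{\sqrt5}6(P_j^0+P_j^1)$. Hence $\beta_j\ge\sqrt5/3$ and $(1+2\beta_j)^2>5$. ∎

The proof also tells the designer how to aggregate the signals.

**Corollary 1.** *Suppose (3) holds, $k<H$, and $\eta=e^{-J(k,H)}<1/2$. Then some objective satisfying (1) is uniformly within $\eta/(1-2\eta)$ of*
$$\mathbf 1\Big\{\sum_j(1+\beta_j)\tanh\big(\tfrac14\ln\Lambda_j(x_j)\big)\ge0\Big\}.$$

*Proof.* Use the functions in (7) in the proof of (a), with $\lambda=1/2$ and $K'=H$. ∎

The posterior adds up log-likelihood ratios. This rule first saturates each one, so that no single behavior is conclusive.

### 3.3 The price at every $k$

When signals are few or rare, even $k=1$ may exceed the capacity. The next theorem covers this regime as well.

For a group $G\subseteq[n]$, let $\mathrm{TV}_G$ be the total variation distance between $\bigotimes_{j\in G}P_j^0$ and $\bigotimes_{j\in G}P_j^1$. Put $m=2k+1$ and
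$$\tau_k=\max_{G_1,\dots,G_m\text{ disjoint}}\ \prod_{i=1}^m\mathrm{TV}_{G_i},$$
where $\mathrm{TV}_\emptyset=0$. We also write
$$\bar P_j=\frac{P_j^0+P_j^1}2,\qquad d_j=\frac{P_j^1-P_j^0}{P_j^1+P_j^0},\qquad\phi_j(s)=\bar{\mathbb E}\min\{s^2d_j^2,\ s|d_j|\}.$$
Here $\bar{\mathbb E}$ is expectation under $\bar P_j$, and $d_j=0$ where $\bar P_j=0$. Note that $\bar{\mathbb E}d_j=0$ and $\phi_j(s)\le s\,\mathrm{TV}_{\{j\}}$.

**Lemma 3.** *If $s\ge1$ and $\Phi=\sum_{j\in G}\phi_j(s)\ge1$, then $\mathrm{TV}_G\ge1/(20s)$.*

*Proof.* Let $\psi_j$ be $sd_j$ clipped to $[-1,1]$ and then divided by $\Phi$. With sums over $G$,
$$|\psi_j|\le1,\qquad d_j\psi_j\ge0,\qquad\sum_j\bar{\mathbb E}[d_j\psi_j]=1/s,\qquad\sum_j\bar{\mathbb E}\psi_j^2\le1.$$
Let $Y=\sum_j(\psi_j-\bar{\mathbb E}\psi_j)$ and $U_j=Y-\psi_j$. Switch the coordinates from $P^0$ to $P^1$ one at a time. Switching $j$ changes $\mathbb E\sin(Y/10)$ by
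$$2\,\mathbb E\Big[d_j\Big(\sin\frac{U_j+\psi_j}{10}-\sin\frac{U_j}{10}\Big)\Big],$$
where $x_j\sim\bar P_j$ is independent of $U_j$.

We have $|\mathbb EU_j|\le1+1/s\le2$. Since $P_i^v\le2\bar P_i$, we also have $\operatorname{Var}U_j\le2$. Hence $\mathbb E|U_j|\le4$. By the mean value theorem and $\cos\theta\ge1-|\theta|$, the change is at least
$$\frac{2\,\bar{\mathbb E}[d_j\psi_j]}{10}\Big(1-\frac{\mathbb E|U_j|+1}{10}\Big)\ge\frac{\bar{\mathbb E}[d_j\psi_j]}{10}.$$
Summing over $j$ gives $2\,\mathrm{TV}_G\ge1/(10s)$. ∎

**Theorem 2.** *Under Assumption 1,*
$$\frac{(80e^4)^{-m}}{\tau_k}\le\rho_k\le\frac{2^m}{\tau_k}.$$
*In particular, $\rho_k<\infty$ if and only if $P_j^0\ne P_j^1$ for at least $2k+1$ signals.*

*Proof.* **Upper bound.** Assume $\tau_k>0$ and take optimal groups. For group $G_i$, choose an event $\mathcal E_i$ whose probability is larger by $\mathrm{TV}_{G_i}$ under $V=1$ than under $V=0$. Set
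$$y_i=\frac{\mathbf 1_{\mathcal E_i}-\mathbb P(\mathcal E_i\mid V=0)}{\mathrm{TV}_{G_i}},\qquad
f=\sum_{T\subseteq[m],\ |T|>k}\ \prod_{i\in T}y_i\prod_{i\notin T}(1-y_i).$$
For a $k$-gamed item and given $V=v$, the $y_i$ are independent, and at least $k+1$ of them have mean $v$. If $v=0$, every term of $f$ therefore has mean zero. If $v=1$, the same holds for $1-f$, which is the corresponding sum over $|T|\le k$. So (1) holds. The range of $f$ is at most
$$\max|2f-1|\le\max\prod_i(|y_i|+|1-y_i|)\le2^m/\tau_k.$$

**Lower bound.** The vector $\mu(\zeta)=\bigotimes_j\bar P_j(1+\zeta d_j)$ has mass $1$ for every complex $\zeta$. Its derivatives of order at most $k$ lie in $W_k^1$ at $\zeta=1$, and in $W_k^0$ at $\zeta=-1$. Hence
$$w^1=\operatorname*{Res}_{\zeta=1}\frac{\mu(\zeta)}{(\zeta^2-1)^{k+1}}\in W_k^1,\qquad
w^0=-\operatorname*{Res}_{\zeta=-1}\frac{\mu(\zeta)}{(\zeta^2-1)^{k+1}}\in W_k^0.$$
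Both have mass $(-1)^k\binom{2k}k2^{-m}$.

Write $w^1-w^0$ as a contour integral over $|\zeta|=t\ge2$. The inequality $|1+z|\le1+\operatorname{Re}z+2\min\{|z|^2,|z|\}$ gives
$$\|w^1-w^0\|\le(4/3)^{k+1}\,t^{-m}\prod_j(1+2\phi_j(t)).$$
By (2) and $\binom{2k}k\ge2^k$,
$$\rho_k\ge\frac{(t/2)^m}{\prod_j(1+2\phi_j(t))}.\tag{8}$$
If fewer than $m$ signals are informative, the denominator is $O(t^{m-1})$. Letting $t\to\infty$ gives $\rho_k=\infty$.

Otherwise, call $s$ *good* if there are $m$ disjoint groups, each with $\sum_{j\in G}\phi_j(s)\ge1$. All large $s$ are good. Let $s$ be the least good number in $\{2,4,8,\dots\}$. If $s=2$, Lemma 3 gives $\tau_k\ge40^{-m}$, and the claim follows from $\rho_k\ge1$.

If $s>2$, then $t=s/2$ is not good. Call $j$ *heavy* if $\phi_j(t)\ge1$, and let $q<m$ be the number of heavy signals. The other signals have $\sum_j\phi_j(t)<2(m-q)$. Otherwise we could greedily form from them $m-q$ groups with sums in $[1,2)$, and $t$ would be good. For heavy $j$ we have $1+2\phi_j(t)\le3t\,\mathrm{TV}_{\{j\}}$. Thus (8) gives
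$$\rho_k\ge\frac{2^{-m}\,3^{-q}\,(t/e^4)^{m-q}}{\prod_{j\text{ heavy}}\mathrm{TV}_{\{j\}}}.$$
At least $m-q$ of the groups witnessing that $s$ is good contain no heavy signal. Use $m-q$ of them together with the heavy singletons. By Lemma 3,
$$\tau_k\ge(40t)^{-(m-q)}\prod_{j\text{ heavy}}\mathrm{TV}_{\{j\}}.$$
Multiplying the two bounds gives $\rho_k\tau_k\ge(80e^4)^{-m}$. ∎

## 4 Application to Bayesian networks

Behaviors on a real platform depend on one another, so we now drop Assumption 1.

The *family* of $j$ is $\{j\}\cup\mathrm{Pa}(j)$. Call a set $U$ of behaviors *separated* if no family contains two of its members, and let $Z=[n]\setminus U$. Fix a configuration $z$ of $Z$. For $j\in U$, the product of the mechanisms whose families contain $j$ is then a function of $x_j$ alone. Let $P_{j,z}^v$ be its normalization, chosen arbitrarily if the function is zero. These laws define a conditionally independent model on $U$, with price $\rho_k(z)$ and capacity $K(z)$.

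We also put
$$h_j=\max_y\big[1-\beta\big(p_j^0(\cdot\mid y),p_j^1(\cdot\mid y)\big)\big],\qquad H^+=\sum_jh_j.$$

**Theorem 3.** *In any Bayesian network with root $V$, the following hold.*

*(a) If $U$ is separated, then $\rho_k\le2\max_z\rho_k(z)-1$.*

*(b) If no behavior in $U$ has children, then $\rho_{k+|Z|}\ge\max_z\rho_k(z)$.*

*(c) If $k>H^+>0$, then $\rho_k\ge\big(\sqrt{k/H^+}-1\big)e^{J(k,H^+)}-1$.*

*Proof.* (a) Let $Q^v$ be a conditional law of a $k$-gamed item. The slice $Q^v(\cdot,z)$ is a scalar times a tensor product over $U$, and each gamed mechanism alters at most one factor. So the slice lies in the space $W_k^v$ of the model at $z$.

Let $f_z$ be optimal for that model, and put $f(x_U,z)=f_z(x_U)$. Summing (1) over $z$ gives $\langle f,Q^v\rangle=v$. Each $f_z$ has minimum at most $0$ and maximum at least $1$, so its values lie in $[1-\rho_k(z),\rho_k(z)]$. The bound follows.

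(b) An item can game $Z$ so that it equals $z$ with certainty, and still game any $k$ behaviors in $U$. So if $f$ satisfies (1) for $k+|Z|$, then $f(\cdot,z)$ satisfies (1) for $k$ in the model at $z$.

(c) Fix $j$, $v$ and a parent configuration $y$. Let $M_j(\cdot\mid y)$ be the midpoint (6) of $p_j^0(\cdot\mid y)$ and $p_j^1(\cdot\mid y)$, and write $\beta$ for the coefficient of this pair. Decompose $\sqrt{M_j}=u+u'$, where $u=\sqrt{(1+\beta)p_j^v/2}$ and $u'\perp u$. With $\theta=(2-h_j)/(1+\beta)\le1$, define
$$\mu_j^v(\zeta)(\cdot\mid y)=\theta\,(u+\zeta u')^2+(1-\theta)\,\zeta^2M_j(\cdot\mid y).$$
Then $\mu_j^v(0)=(1-h_j/2)p_j^v$ and $\mu_j^v(1)=M_j$. For every $y$, this row has mass $N_j(\zeta)=1+h_j(\zeta^2-1)/2$ and norm at most $N_j(|\zeta|)$.

Each coefficient of $\mu_j^v$ is thus a table with equal row sums, and so is a linear combination of mechanisms. Writing $\prod_j\mu_j^v(\zeta)=\sum_i\zeta^iC_i^v$, we get $C_i^v\in W_k^v$ for $i\le k$. Summing out the behaviors in reverse topological order shows that this product has mass $\prod_jN_j(\zeta)$ and norm at most $\prod_jN_j(|\zeta|)$.

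Take $t=\sqrt{k/H^+}$. Cauchy's estimate gives $\|C_i^v\|\le t^{-i}e^{H^+(t^2-1)/2}$, and therefore
$$\sum_{i>k}\|C_i^v\|\le\delta:=\frac{e^{-J(k,H^+)}}{t-1}.$$
The two vectors $w^v=\sum_{i\le k}C_i^v$ have the same mass, and both are within $\delta$ of the distribution $\prod_jM_j$. If $\delta<1$, then (2) gives $\rho_k\ge(1-\delta)/\delta$. If $\delta\ge1$, the claim is trivial. ∎

**Networks with hubs.** Suppose every edge between behaviors starts in a set $Z$ of hubs, such as clicks and opens. Parts (a) and (b), together with Theorem 1, locate the threshold at $K_*=\min_zK(z)$, up to an additive $|Z|+O(1+\sqrt{K_*})$. The least informative context determines the capacity.

**Networks of bounded degree.** For strictly positive mechanisms, define
$$H^-=\sum_j\min_{x_{-j}}\big[1-\beta\big(\mathbb P(B_j\mid x_{-j},V=0),\ \mathbb P(B_j\mid x_{-j},V=1)\big)\big].$$
The $j$th term is positive exactly when $B_j$ is value-sensitive in the sense of [1].

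**Corollary 2.** *Suppose the mechanisms are strictly positive and each behavior shares a family with at most $\Delta$ others. Let $K^-=H^-/(2\Delta+2)$. If $k<K^-$ and $\eta=e^{-J(k,K^-)}<1/2$, then $\rho_k\le(1+2\eta)/(1-2\eta)$.*

*Proof.* Greedy coloring splits the behaviors into $\Delta+1$ separated sets. One of them, $U$, carries at least a $1/(\Delta+1)$ share of $H^-$. For $j\in U$, the law $P_{j,z}^v$ is that of $B_j$ given $V=v$ and all other behaviors. So $K(z)\ge K^-$ by Theorem 1(c). Since $J(k,K)$ increases in $K$ for $K>k$, Theorems 1(a) and 3(a) give the result. ∎

**The Twitter network.** In the network of [1], viewing the notifications tab does not depend on value. Without a click or an open, the only other available behaviors are "See less often" and opting out.

Consider two items that both suppress clicks and opens. One has value $1$ and copies the $V=0$ mechanism for "See less often". The other has value $0$ and copies the $V=1$ mechanism for opting out. They produce the same distribution of behaviors, so $\rho_3=\infty$. Adding post-click signals cannot change this. The platform needs feedback channels that do not pass through the same gates.

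## 5 Assessing the guarantee

**Errors in calibration.** We assumed that the mechanisms are known, while in practice they are estimated. Exact unhackability also suppresses small errors in all the mechanisms at once.

**Proposition 1.** *Let $f$ satisfy (1) and have range $\rho$. Suppose an item games $\ell\le k$ behaviors arbitrarily, and every row of each other mechanism $j$ is within $\delta_j$ of its calibration in $\ell_1$. With $\delta=\sum_j\delta_j$ and $q=k-\ell+1$, its score differs from its value by at most $\rho\,\delta^q/(2\,q!)$.*

*Proof.* Fix $v$, write the other mechanisms as $p_j^v+D_j$, and expand their product. Terms with fewer than $q$ factors $D_j$ lie in $W_k^v$. Since the rows of each $D_j$ sum to zero, these terms have total mass $1$, and they contribute exactly $v$.

Group the remaining terms by the set $T$ of their first $q$ indices carrying a factor $D_j$. Each group sums to a product with the factors $D_j$ on $T$ and genuine mechanisms elsewhere. It has mass zero and norm at most $\prod_{j\in T}\delta_j$. These groups contribute at most $\frac\rho2\sum_{|T|=q}\prod_{j\in T}\delta_j\le\rho\,\delta^q/(2\,q!)$ in absolute value. ∎

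**Mild gaming.** An item's law is affine in each mechanism. So the spaces $W_k^v$, and hence all our bounds on $\rho_k$, are unchanged if gamed mechanisms may move only by a small fixed amount.

**Approximate guarantees.** If a small bias is acceptable, $k$-gamed items can sometimes be handled beyond the capacity. In the example of Section 1.2, majority vote has small bias until $k$ approaches $375$.

For a richer class of items, the capacity limits approximate guarantees too. Suppose an item's conditional laws may be any distributions in $W_k^v$, which includes reweightings of the calibrated laws by interactions of order at most $k$. Below $K$, the objective of Theorem 1(a) is still exact. Well above $K$, Theorem 1(b) gives a valued item and a worthless item that take exponentially many impressions to distinguish by any method.

**What remains open.** The optimal objective solves a linear program with one variable per behavior pattern. The formulas in Corollary 1 and Theorem 2 are explicit, but we do not give a polynomial-time algorithm for the exact optimum. We also do not determine the exact threshold for general networks, or the threshold when cost is measured by variance instead of range.

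## 6 Summary

A calibrated model of value can be turned into an objective that stays exactly correct when items game unknown signals. For conditionally independent signals, such an objective exists precisely when fewer than half of the informative signals can be gamed. Its range is nearly $1$ below a sharp capacity and exponentially large beyond it. When likelihood ratios are moderate, each signal adds exactly its squared Hellinger distance to that capacity.
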